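# A SHORT PROOF OF THE LIMIT THEOREMS FOR IDENTIFIED SMOOTH TRANSITION REGRESSION TREES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper gives a short proof of the main asymptotic result of da Rosa, Veiga, and Medeiros on the Smooth Transition Regression Tree (STR-Tree). For a fixed tree, IID data, homoskedastic exogenous errors, and a compact parameter space, least squares is strongly consistent if the true parameter is identified. It is asymptotically normal if that parameter is also interior and the information matrix is nonsingular. The proof writes a smooth tree as an average of sharp trees, which reduces the problem to two sample means that contain no parameter. It invokes no uniform law of large numbers and does not expand the score through a Hessian. The original statement omits the conditions of identification and nonsingularity, and is false as printed. We prove that both conditions hold for every architecture and almost every parameter, provided the slopes are positive and the regressors have a density.

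KEYWORDS. Regression trees, smooth transition, nonlinear least squares, random thresholds, identification.

## 1. INTRODUCTION

REGRESSION TREES with smooth splits retain the structure of the trees of Breiman, Friedman, Olshen, and Stone (1984) while allowing classical parametric inference. For the STR-Tree model, this inference rests on Theorems 2 and 3 of da Rosa, Veiga, and Medeiros (2008), hereafter RVM. They assert that the nonlinear least squares estimator (NLSE) is strongly consistent and asymptotically normal. This paper gives a simpler proof of that result.

RVM check the conditions of Jennrich (1969) and Amemiya (1983). That route requires uniform laws of large numbers for the criterion, for products of first derivatives, and for terms in second derivatives, followed by an expansion of the score. Other general treatments also control a random function of the parameter. See, for example, Wu (1981), who uses a strong law in a space of continuous functions, and Pollard and Radchenko (2006), who use empirical processes.

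Here the parameter is separated from the data before any limit is taken. A smooth tree is the mean of a sharp tree with random thresholds. The regressors enter only through the sharp partition, and the parameters only through the leaf values and the density of the thresholds. The least squares criterion thus takes the form it has in linear regression. Consistency follows from one inequality and normality from the normal equations. The only probabilistic limit theorems used are the ordinary strong law and central limit theorem. No covering argument, Gaussian errors, or moments of the regressors are needed.

The ingredients have precedents. Reading soft splits as random decisions goes back at least to Jordan and Jacobs (1994). Linero and Yang (2018) use distribution functions as transitions, and Alkhoury et al. (2020) smooth a sharp tree by perturbing its input. Passing from indicators to their mixtures is familiar in empirical process theory (van der Vaart and Wellner 1996). Our Lemma 2 is an elementary case of the strong law of Mourier (1953), and our final step follows the usual argument for minimum distance estimators (Newey and McFadden 1994). The contribution is to combine them so that the general theory is not needed.

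The statements in RVM cannot be proved exactly as printed. Their proofs claim that the assumptions imply identification and a nonsingular information matrix, and Section 6 gives counterexamples. Their covariance formula also lacks a normalizing factor. We prove the corrected statements, for every parameter with those two properties. A separate argument establishes the two properties for almost every parameter, when the slopes are positive and the regressors have a density. It compares complex poles, as Albertini, Sontag, and Maillot (1993) and Fefferman and Markel (1994) do for neural networks. For identification in additive smooth transition models, see Noh and Lee (2016).

Sections 2 and 3 describe sharp and smooth trees and the link between them. Section 4 states the limit theorems. Section 5 treats identification, Section 6 gives the counterexamples, and Section 7 concludes. All proofs are in the appendix, where the main argument is A.1–A.4.

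## 2. REGRESSION TREES

Fix a finite binary tree with a set $\mathcal P$ of $N$ parent nodes and a set $\mathcal L$ of $K=N+1$ leaves. The root is node $0$. Parent $j$ has children $2j+1$ and $2j+2$ and splits coordinate $s_j$ of $\mathbf x\in\mathbb R^m$. Several nodes may split the same coordinate. As in the limit theorems of RVM, the tree and the indexes $s_j$ are known.

Given thresholds $\boldsymbol\tau=(\tau_j)_{j\in\mathcal P}$, the *sharp tree* sends $\mathbf x$ from node $j$ to node $2j+1$ if $\tau_j\le x_{s_j}$, and to node $2j+2$ otherwise. On $W=\mathcal L\times\mathbb R^N$ define the function $\phi(\mathbf x)$ by

$$\phi(\mathbf x)(k,\boldsymbol\tau)=\mathbf 1\{\text{the sharp tree with thresholds }\boldsymbol\tau\text{ sends }\mathbf x\text{ to leaf }k\}.\tag{1}$$

This function involves no unknown parameter.

## 3. SMOOTH TRANSITION TREES AS AVERAGES OF SHARP TREES

Let $\Lambda(z)=1/(1+e^{-z})$ and $G_j(\mathbf x)=\Lambda(\gamma_j(x_{s_j}-c_j))$, where $\gamma_j$ is the *slope* and $c_j$ the *location*. Let $B_k(\mathbf x)$ be the product, along the path to leaf $k$, of $G_j$ for each step $j\to2j+1$ and $1-G_j$ for each step $j\to2j+2$. The STR-Tree model is

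$$y_t=H(\mathbf x_t;\boldsymbol\psi^*)+\varepsilon_t,\qquad H(\mathbf x;\boldsymbol\psi)=\sum_{k\in\mathcal L}\beta_kB_k(\mathbf x),\tag{2}$$

where $\boldsymbol\psi=(\boldsymbol\beta,\boldsymbol\gamma,\mathbf c)\in\mathbb R^r$ and $r=K+2N$.

Let $\mu$ be the finite measure on $W$ given by counting measure on $\mathcal L$ times $\prod_j d\tau_j/(1+\tau_j^2)$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $\|\cdot\|$ for its norm and for operator norms. Define

$$a(\boldsymbol\psi)(k,\boldsymbol\tau)=\beta_k\prod_{j\in\mathcal P}(1+\tau_j^2)\,\gamma_j\Lambda'\big(\gamma_j(\tau_j-c_j)\big).\tag{3}$$

LEMMA 1. *Let $\mathbb B\subset\mathbb R^r$ be a compact box on which all slopes are positive. For all $\mathbf x\in\mathbb R^m$ and $\boldsymbol\psi\in\mathbb B$,*

$$H(\mathbf x;\boldsymbol\psi)=\langle a(\boldsymbol\psi),\phi(\mathbf x)\rangle.\tag{4}$$

*The function $a$ and its first and second derivatives in $\boldsymbol\psi$ are bounded on $\mathbb B\times W$.*

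The model is therefore a linear regression on $\phi(\mathbf x_t)$, with coefficient $a(\boldsymbol\psi)$.

## 4. PARAMETER ESTIMATION

An NLSE $\widehat{\boldsymbol\psi}$ is any measurable minimizer over $\boldsymbol\Psi$ of

$$Q_T(\boldsymbol\psi)=\sum_{t=1}^T\,[y_t-H(\mathbf x_t;\boldsymbol\psi)]^2.$$

### 4.1. Main Assumptions.

ASSUMPTION 1. *The pairs $(\mathbf x_t,\varepsilon_t)$ are IID, with $E(\varepsilon_t\mid\mathbf x_t)=0$ and $E(\varepsilon_t^2\mid\mathbf x_t)=\sigma^2<\infty$.*

ASSUMPTION 2. *The set $\boldsymbol\Psi\subset\mathbb R^r$ is compact and contains $\boldsymbol\psi^*$. All slopes are positive on $\boldsymbol\Psi$.*

These are weaker than the assumptions of RVM, whose Gaussian likelihood treats the errors as independent of the regressors.

REMARK 1. *RVM use positive slopes as an identifying restriction, so we impose it on all of $\boldsymbol\Psi$. Theorems 1–3 remain true if it is imposed only at $\boldsymbol\psi^*$; see Appendix A.6.*

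Let $\mathbf g_t=\partial H(\mathbf x_t;\boldsymbol\psi^*)/\partial\boldsymbol\psi$, and define

$$\mathbf J=E(\mathbf g_t\mathbf g_t'),\qquad \boldsymbol\Psi^*=\{\boldsymbol\psi\in\boldsymbol\Psi: H(\mathbf x_t;\boldsymbol\psi)=H(\mathbf x_t;\boldsymbol\psi^*)\text{ a.s.}\}.$$

We call $\boldsymbol\psi^*$ *identified* if $\boldsymbol\Psi^*=\{\boldsymbol\psi^*\}$. With Gaussian errors, $\mathbf J/\sigma^2$ is the information matrix.

### 4.2. Existence.

THEOREM 1. *Under Assumption 2, an NLSE exists.*

### 4.3. Consistency.

Put $\phi_t=\phi(\mathbf x_t)$. As in linear regression, two sample means govern the estimator:

$$Z_T(w)=\frac1T\sum_{t=1}^T\varepsilon_t\phi_t(w),\qquad M_T(v,w)=\frac1T\sum_{t=1}^T\phi_t(v)\phi_t(w),\qquad v,w\in W.$$

Let $M(v,w)=E[\phi_t(v)\phi_t(w)]$. We regard $M_T$ and $M$ as integral operators on $L^2(\mu)$. Their kernels take values in $[0,1]$, so their norms are at most $\mu(W)$.

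LEMMA 2. *Under Assumption 1, $\eta_T:=\|Z_T\|+\|M_T-M\|\to0$ almost surely.*

THEOREM 2. *Under Assumptions 1–2, the distance from $\widehat{\boldsymbol\psi}$ to $\boldsymbol\Psi^*$ tends to zero almost surely. In particular, if $\boldsymbol\psi^*$ is identified, then $\widehat{\boldsymbol\psi}\overset{a.s.}{\to}\boldsymbol\psi^*$.*

### 4.4. Asymptotic Normality.

THEOREM 3. *Let Assumptions 1–2 hold, with $\boldsymbol\psi^*$ interior to $\boldsymbol\Psi$ and $\mathbf J$ nonsingular. Suppose that $\boldsymbol\psi^*$ is identified or, more generally, that $\widehat{\boldsymbol\psi}\overset{p}{\to}\boldsymbol\psi^*$. Then*

$$T^{1/2}(\widehat{\boldsymbol\psi}-\boldsymbol\psi^*)=\mathbf J^{-1}T^{-1/2}\sum_{t=1}^T\varepsilon_t\mathbf g_t+o_p(1)\overset{d}{\to}N(\mathbf 0,\sigma^2\mathbf J^{-1}).\tag{5}$$

The limit in (5) implies consistency and is defined only for nonsingular $\mathbf J$. These two hypotheses therefore exclude no case in which the conclusion holds.

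REMARK 2. *RVM write the covariance as $-\operatorname{plim}\mathbf A(\boldsymbol\psi^*)^{-1}$. For $\sigma^2>0$ this agrees with (5) if $\mathbf A$ is the Hessian of the average Gaussian log-likelihood,*

$$\mathbf A(\boldsymbol\psi^*)=-\frac1{2\sigma^2T}\frac{\partial^2Q_T(\boldsymbol\psi^*)}{\partial\boldsymbol\psi\,\partial\boldsymbol\psi'}=-\frac1{\sigma^2T}\sum_{t=1}^T\Big[\mathbf g_t\mathbf g_t'-\varepsilon_t\frac{\partial^2H(\mathbf x_t;\boldsymbol\psi^*)}{\partial\boldsymbol\psi\,\partial\boldsymbol\psi'}\Big].$$

*Indeed, the derivatives of $H$ are bounded by Lemma 1, so the strong law gives $\mathbf A(\boldsymbol\psi^*)\to-\mathbf J/\sigma^2$. The definition printed in RVM omits the factor $-1/(2T)$.*

## 5. IDENTIFICATION

The next result is not used in proving Theorems 1–3. It shows when their hypotheses are met.

PROPOSITION 1. *Let Assumption 2 hold and let $\mathbf x_t$ have a Lebesgue density. Suppose that*

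(1) *the leaf values $\beta_k^*$ are distinct, and*

(2) *for each coordinate, the slopes $\gamma_j^*$ of the nodes that split it are linearly independent over $\mathbb Q$.*

*Then $\boldsymbol\psi^*$ is identified and $\mathbf J$ is nonsingular.*

The two conditions fail only on a countable union of hyperplanes. Hence, under Assumptions 1–2 and with a density for the regressors, the NLSE is strongly consistent and asymptotically normal for every architecture and almost every interior $\boldsymbol\psi^*$. The second condition is automatic if no coordinate is split twice. Both conditions hold in all the tree designs with finite slopes that RVM simulate.

## 6. EXAMPLES

Let $x_t$ and $\varepsilon_t$ be independent standard normal variables. Let $\boldsymbol\Psi$ be a compact box with positive slopes whose interior contains the points considered. All five assumptions of RVM then hold.

- *A redundant split.* Take one split and $\beta_1=\beta_2$. Then $H$ does not depend on $(\gamma_0,c_0)$. The parameter is not identified and $\mathbf J$ is singular.

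- *Distinct leaf values.* Let nodes $0$ and $1$ both split $x$, with $\gamma_0=\gamma_1=1$, so that
$$H=\beta_2+(\beta_4-\beta_2)G_0+(\beta_3-\beta_4)G_0G_1.$$
The functions $F_1=e^x/(e^x+1)$ and $F_2=e^x/(e^x+2)$ satisfy $F_1+2F_1F_2=2F_2+F_1F_2$. Hence $(\beta_2,\beta_3,\beta_4,c_0,c_1)=(0,3,1,0,\log2)$ and $(0,3,2,\log2,0)$ give the same $H$.

In each example, two admissible parameters give the same distribution of the data, so no estimator is consistent at both. Theorems 2 and 3 of RVM therefore require an additional hypothesis.

## 7. CONCLUSIONS

Averaging sharp trees over logistic thresholds turns a fixed STR-Tree into a linear regression with a smoothly constrained coefficient. Under Assumptions 1–2, the convergence of two sample means gives strong consistency at identified parameters. The normal equations then give asymptotic normality at those which are interior and have nonsingular information. The Lagrange multiplier tests of RVM, and the effect of choosing the architecture from the data, are not treated here.

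## APPENDIX A. PROOFS

The letter $C$ denotes finite constants that depend on neither $T$, $\boldsymbol\psi$, nor the data. Under Assumption 2 we fix a box $\mathbb B\supseteq\boldsymbol\Psi$ as in Lemma 1.

### Appendix A.1. Proof of Lemma 1.

Draw the thresholds independently, $\tau_j$ having density $\gamma_j\Lambda'(\gamma_j(\cdot-c_j))$. Then $\Pr(\tau_j\le x_{s_j})=G_j(\mathbf x)$. By independence, the sharp tree sends $\mathbf x$ to leaf $k$ with probability $B_k(\mathbf x)$. Multiplying by $\beta_k$ and summing over $k$ gives (4).

We have $\Lambda'=\Lambda(1-\Lambda)$, $\Lambda''=\Lambda'(1-2\Lambda)$, and $\Lambda'''=\Lambda'(1-6\Lambda')$, and all three are at most $e^{-|z|}$ in absolute value. Let $\delta>0$ be the least slope on $\mathbb B$. Each factor of the product in (3), and its derivatives up to order two in $(\gamma_j,c_j)$, is then bounded by $C(1+|\tau_j|)^4e^{-\delta|\tau_j|}$, and hence by a constant. The $\beta_k$ are bounded as well.

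Q.E.D.

### Appendix A.2. Proof of Lemma 2.

For fixed $v$ and $w$, the strong law gives $Z_T(w)\to0$ and $M_T(v,w)\to M(v,w)$ almost surely. By Fubini's theorem, with probability one these limits hold for almost every $w$ and almost every $(v,w)$.

Moreover, $|M_T-M|\le1$ and $|Z_T|\le\sup_n n^{-1}\sum_{t\le n}|\varepsilon_t|$, which is almost surely finite. Since $\mu$ is finite, bounded convergence gives $Z_T\to0$ in $L^2(\mu)$ and $M_T\to M$ in $L^2(\mu\otimes\mu)$. By the Cauchy–Schwarz inequality, the latter norm dominates the operator norm.

Q.E.D.

### Appendix A.3. Proof of Theorem 2.

Put $d=a(\boldsymbol\psi)-a(\boldsymbol\psi^*)$. By (4), the residual at $\boldsymbol\psi$ is $\varepsilon_t-\langle d,\phi_t\rangle$, so

$$T^{-1}[Q_T(\boldsymbol\psi)-Q_T(\boldsymbol\psi^*)]=\langle d,M_Td\rangle-2\langle d,Z_T\rangle.\tag{A.1}$$

The function

$$\rho(\boldsymbol\psi)=E[H(\mathbf x_t;\boldsymbol\psi)-H(\mathbf x_t;\boldsymbol\psi^*)]^2=\langle d,Md\rangle$$

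is continuous by bounded convergence, and its zero set in $\boldsymbol\Psi$ is $\boldsymbol\Psi^*$. Let $\widehat d$ be the value of $d$ at $\widehat{\boldsymbol\psi}$. There (A.1) is nonpositive and $\|\widehat d\|\le C$. Therefore

$$\rho(\widehat{\boldsymbol\psi})\le\langle\widehat d,(M-M_T)\widehat d\rangle+2\langle\widehat d,Z_T\rangle\le C\eta_T\overset{a.s.}{\to}0.$$

Almost surely, then, every limit point of $\widehat{\boldsymbol\psi}$ lies in $\boldsymbol\Psi^*$. Since $\boldsymbol\Psi$ is compact, the distance to $\boldsymbol\Psi^*$ tends to zero.

Q.E.D.

### Appendix A.4. Proof of Theorem 3.

Put $\mathbf h=\widehat{\boldsymbol\psi}-\boldsymbol\psi^*$, which is $o_p(1)$ by hypothesis or by Theorem 2. Let $D,\widehat D:\mathbb R^r\to L^2(\mu)$ be the derivatives of $a$ at $\boldsymbol\psi^*$ and $\widehat{\boldsymbol\psi}$, with primes denoting adjoints. Lemma 1 and Taylor's formula, applied at each point of $W$, give

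$$\|\widehat d\|\le C|\mathbf h|,\qquad\|\widehat D-D\|\le C|\mathbf h|,\qquad\|\widehat d-D\mathbf h\|\le C|\mathbf h|^2.\tag{A.2}$$

Differentiating (4) gives $\mathbf g_t=D'\phi_t$. Hence $\mathbf J=D'MD$, and $\mathbf S_T:=T^{-1}\sum_t\varepsilon_t\mathbf g_t=D'Z_T$.

With probability tending to one, $\widehat{\boldsymbol\psi}$ is interior. The gradient of (A.1) then vanishes there, which gives the normal equations $\widehat D'(M_T\widehat d-Z_T)=\mathbf 0$. Consequently

$$\mathbf J\mathbf h-\mathbf S_T=D'M(D\mathbf h-\widehat d)+D'(M-M_T)\widehat d+(D-\widehat D)'(M_T\widehat d-Z_T).$$

By (A.2) and Lemma 2, on this event

$$|\mathbf h-\mathbf J^{-1}\mathbf S_T|\le C(|\mathbf h|+\eta_T)\,|\mathbf h|=o_p(1)\,|\mathbf h|.\tag{A.3}$$

In particular, $|\mathbf h|\le2|\mathbf J^{-1}\mathbf S_T|$ with probability tending to one.

The vectors $\varepsilon_t\mathbf g_t$ are IID with mean zero and covariance $\sigma^2\mathbf J$, so $T^{1/2}\mathbf S_T\overset{d}{\to}N(\mathbf 0,\sigma^2\mathbf J)$. Thus $\mathbf h=O_p(T^{-1/2})$, the right side of (A.3) is $o_p(T^{-1/2})$, and (5) follows.

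Q.E.D.

### Appendix A.5. Proof of Theorem 1.

Minimizers exist by continuity and compactness, so only a measurable choice is needed. If a function is continuous in $\boldsymbol\psi$ and measurable in the data, its minimum over a fixed compact set is measurable, being an infimum over a countable dense subset.

Put $F=Q_T-\min_{\boldsymbol\Psi}Q_T$, and let $\xi$ be the least first coordinate of a zero of $F$ in $\boldsymbol\Psi$. Then $\xi\le b$ exactly when $F$ has minimum zero on $\boldsymbol\Psi\cap\{\psi_1\le b\}$, so $\xi$ is measurable. Replace $F$ by $F+|\psi_1-\xi|$ and repeat with the next coordinate. After $r$ steps this selects a measurable minimizer.

Q.E.D.

### Appendix A.6. Proof of Remark 1.

Theorem 1 does not use positivity, and Appendix A.4 needs it only on a small box around $\boldsymbol\psi^*$. It remains to extend Theorem 2.

Fix $R>0$ and let $X_R=[-R,R]^m$. Let $\nu_j$ be the signed measure with density $\gamma_j\Lambda'(\gamma_j(\cdot-c_j))$ on $[-R,R]$, mass $\Lambda(\gamma_j(-R-c_j))$ at $-R-1$, and mass $1-\Lambda(\gamma_j(R-c_j))$ at $R+1$. Its total mass is one, and $\nu_j((-\infty,x_{s_j}])=G_j(\mathbf x)$ on $X_R$. Relative to Lebesgue measure on $[-R,R]$ plus two unit atoms, its density is bounded uniformly on $\boldsymbol\Psi$.

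Integrating (1) against $\prod_j\nu_j$ represents $H(\mathbf x;\boldsymbol\psi)\mathbf 1\{\mathbf x\in X_R\}$ in the form (4), with a finite measure, a bounded coefficient, and regressor $\phi(\mathbf x)\mathbf 1\{\mathbf x\in X_R\}$. The proof of Lemma 2 and identity (A.1) therefore apply to the contribution of the observations in $X_R$. Since $H$ is bounded, applying the strong law to the remaining observations gives, almost surely,

$$\limsup_{T\to\infty}\,\sup_{\boldsymbol\psi\in\boldsymbol\Psi}\big|T^{-1}[Q_T(\boldsymbol\psi)-Q_T(\boldsymbol\psi^*)]-\rho(\boldsymbol\psi)\big|\le C\,E\big[(1+|\varepsilon_t|)\mathbf 1\{\mathbf x_t\notin X_R\}\big],$$

where $C$ does not depend on $R$. Letting $R\to\infty$ through the integers shows that $\rho(\widehat{\boldsymbol\psi})\to0$ almost surely. The proof ends as in Appendix A.3.

Q.E.D.

### Appendix A.7. Proof of Proposition 1.

A real analytic function on $\mathbb R^m$ that vanishes on a set of positive Lebesgue measure vanishes everywhere. Since $\mathbf x_t$ has a density, the almost sure identities below hold for all $\mathbf x$.

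Write $H=P((G_j)_j;\boldsymbol\beta)$, where $P(\mathbf z;\boldsymbol\beta)$ is a polynomial of degree at most one in each $z_j$. At $\mathbf z\in\{0,1\}^N$ it equals the value of the leaf selected by the decisions $\mathbf z$. Put $P^*=P(\cdot\,;\boldsymbol\beta^*)$. Because the leaf values are distinct, no partial derivative $\partial_jP^*$ is the zero polynomial.

*Step 1: giving each node its own variable.* Write $G_j=\Lambda(\boldsymbol\lambda_j'\mathbf x+\alpha_j)$, where $\boldsymbol\lambda_j$ is $\gamma_j$ times the $s_j$th coordinate vector and $\alpha_j=-\gamma_jc_j$. By hypothesis, the $\boldsymbol\lambda_j^*$ are linearly independent over $\mathbb Q$. Let $V\subset\mathbb R^m$ be a finite-dimensional rational vector space containing them. Choose any $\mathbb Q$-linear map $L:V\to\mathbb Q^N$ with $L\boldsymbol\lambda_j^*=\mathbf e_j$, the $j$th unit vector.

Distinct exponentials $e^{\boldsymbol\lambda'\mathbf x}$ are linearly independent over the polynomials, as is seen by comparing their growth along generic lines. Hence the map

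$$\sum_{\boldsymbol\lambda\in V}p_{\boldsymbol\lambda}(\mathbf x)e^{\boldsymbol\lambda'\mathbf x}\ \longmapsto\ \sum_{\boldsymbol\lambda\in V}p_{\boldsymbol\lambda}(\mathbf x)e^{(L\boldsymbol\lambda)'\mathbf u},$$

on finite sums with polynomial coefficients, is a well-defined ring homomorphism. Clearing denominators gives the following rule. A polynomial identity in $\mathbf x$ and functions $\Lambda(\boldsymbol\lambda'\mathbf x+\alpha)$, with $\boldsymbol\lambda\in V$, remains true for all $(\mathbf x,\mathbf u)\in\mathbb R^m\times\mathbb R^N$ when each such function is replaced by $\Lambda((L\boldsymbol\lambda)'\mathbf u+\alpha)$. This replacement turns the $G_j^*$ into free variables $z_j=\Lambda(u_j+\alpha_j^*)\in(0,1)$.

*Step 2: nonsingularity.* Suppose that $\mathbf v'\mathbf J\mathbf v=0$, where $\mathbf v=(\dot{\boldsymbol\beta},\dot{\boldsymbol\gamma},\dot{\mathbf c})$. Then $\mathbf v'\mathbf g_t=0$ almost surely, and Step 1 gives the polynomial identity

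$$P(\mathbf z;\dot{\boldsymbol\beta})+\sum_{j\in\mathcal P}\big[\dot\gamma_j(x_{s_j}-c_j^*)-\gamma_j^*\dot c_j\big]\,z_j(1-z_j)\,\partial_jP^*(\mathbf z)=0.$$

Only the $j$th summand contains $z_j^2$. Its bracket must therefore vanish identically, so $\dot\gamma_j=\dot c_j=0$. Evaluating what remains on $\{0,1\}^N$ gives $\dot{\boldsymbol\beta}=\mathbf 0$. Thus $\mathbf J$ is nonsingular.

*Step 3: matching the transition functions.* Let $\boldsymbol\psi\in\boldsymbol\Psi^*$, take $V$ to contain its vectors $\boldsymbol\lambda_l$, and put $\mathbf n_l=L\boldsymbol\lambda_l$. Step 1 gives

$$P^*\big((\Lambda(u_j+\alpha_j^*))_j\big)=P\big((\Lambda(\mathbf n_l'\mathbf u+\alpha_l))_l;\boldsymbol\beta\big).\tag{A.4}$$

Fix $j$, and fix the other coordinates of $\mathbf u$ in the nonempty open set where $\partial_jP^*\ne0$. Both sides are meromorphic in $u_j$. The poles of $\Lambda$ are the odd multiples of $i\pi$, so the left side has a pole at $u_j=-\alpha_j^*+i\pi$. Some transition function on the right must have a pole there too. For that $l$, taking real parts gives

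$$n_{lj}\ne0,\qquad\sum_{p\ne j}n_{lp}u_p+\alpha_l-n_{lj}\alpha_j^*=0.$$

Finitely many proper affine subspaces cannot cover an open set. Hence this equation holds identically for some $l=\kappa(j)$ with $n_{lj}\neq0$. In other words,

$$\mathbf n_{\kappa(j)}=q_j\mathbf e_j,\qquad\alpha_{\kappa(j)}=q_j\alpha_j^*,\qquad q_j\in\mathbb Q\setminus\{0\}.$$

The map $\kappa$ is injective and so is a permutation. In particular, no $\mathbf n_l$ is zero, whichever $L$ was chosen. If some $\boldsymbol\lambda_l$ lay outside the rational span of the $\boldsymbol\lambda_j^*$, we could have chosen $L\boldsymbol\lambda_l=\mathbf 0$. So every $\boldsymbol\lambda_l$ lies in that span, on which $L$ is injective. It follows that $\boldsymbol\lambda_{\kappa(j)}=q_j\boldsymbol\lambda_j^*$, and $q_j>0$ because slopes are positive.

As a function of $\zeta=u_j+\alpha_j^*$, identity (A.4) now reads $U_0+U_1\Lambda(\zeta)=U_2+U_3\Lambda(q_j\zeta)$ with $U_1\ne0$. Comparing the poles nearest the origin gives $q_j=1$. Thus $G_{\kappa(j)}=G_j^*$.

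*Step 4: matching the nodes.* Identity (A.4) has become the polynomial identity

$$P^*(\mathbf z)=P\big((z_{\kappa^{-1}(l)})_l;\boldsymbol\beta\big).$$

On $\{0,1\}^N$, two decision trees of the same shape therefore compute the same function, and each reads every variable at exactly one node. The function takes $K$ values, so both trees have distinct leaf values.

In such a tree, the variable at the root is the only one whose reversal always changes the output. The two roots thus read the same variable. Fixing it at $1$ and then at $0$ shows that the corresponding subtrees compute the same functions. Repeating the argument down the tree shows that $\kappa$ is the identity and $\boldsymbol\beta=\boldsymbol\beta^*$. Hence $\boldsymbol\psi=\boldsymbol\psi^*$.

Q.E.D.
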